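# THE NOISE LIMITS OF NON-CONVEX REGULARIZED LEAST SQUARES UNDER THE NULL SPACE PROPERTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen and Gu proved that a generalized gradient method for weakly convex regularized least squares is stable under the null space property. This paper determines, up to logarithmic factors, how far their noise bound can be improved for white Gaussian noise of variance $\sigma^2$. We consider $M\times N$ matrices with orthonormal rows, a fixed undersampling ratio, and null space constant at most a fixed $\gamma<1$, at sparsity $2\le K\le N/\log N$. Their bound then has order $\sigma N$. We show that a 2-sparse signal attains this order for every concave penalty in their class and every regularization parameter, when the method starts at zero and takes small steps. For global minimizers with non-convexity at most $\eta_0\le 1/(16\sigma\sqrt{\log N})$, the best worst-case error has order $\min\{\sigma N,\sqrt{\sigma NK/\eta_0}\}$, up to a factor $(\log N)^{1/4}$. For arbitrary estimators it is $\sigma\sqrt{NK}$ up to logarithmic factors, although oracle least squares has root mean square error at most $\sigma\sqrt N$.

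**Index Terms**— Sparse recovery, weak convexity, null space constant, noise amplification, lower bounds.

## 1. INTRODUCTION

In sparse recovery, a signal $x^*\in\mathbb R^N$ with at most $K$ nonzero entries is estimated from $M<N$ measurements

$$y=Ax^*+e. \tag{1}$$

Chen and Gu [1] studied the regularized least squares problem

$$\min_x\ \{G(x)=J(x)+\lambda\|Ax-y\|_2^2\} \tag{2}$$

with a weakly convex penalty $J$, together with the generalized gradient method

$$x(0)=0,\qquad x(n+1)=x(n)-\kappa\nabla G(x(n)). \tag{3}$$

Their only assumption on $A$ is that its null space constant is below one. For small non-convexity and small steps, they obtain an error of order $\sqrt N\|e\|_2/\sigma_{\min}(A)$.

This bound covers adversarial noise. The experiments in [1], however, use white Gaussian noise. They show an error that first falls as the non-convexity grows, and they compare it with oracle least squares, which knows the support. Under restricted isometry or restricted strong convexity, white noise permits much better bounds than adversarial noise [5, 6]. We ask whether this remains true under the assumption of [1], and whether non-convexity helps.

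The table gives the worst-case errors in the setting of Section 2.1, with logarithmic factors omitted.

| Estimator | Error |
|---|---|
| Upper bound of [1] | $\sigma N$ |
| Method (3), small steps, any concave penalty in the class, any $\lambda$ | at least $\sigma N$ |
| Global minimizer of (2), best penalty of non-convexity at most $\eta_0\le1/(16\sigma\sqrt{\log N})$ | $\min\{\sigma N,\sqrt{\sigma NK/\eta_0}\}$ |
| Best estimator | $\sigma\sqrt{NK}$ |
| Oracle least squares | $\sigma\sqrt N$ |

Thus non-convexity can improve the minimizer of (2) by a power of $N$, but in the worst case the method (3) gains nothing from it.

## 2. PRELIMINARY

### 2.1. Null Space Constant

Fix $\gamma\in(0,1)$ and $\delta\in(0,1/2)$. Throughout,

$$\delta N\le M\le(1-\delta)N,\qquad 2\le K\le N/\log N,\qquad e\sim\mathsf N(0,\sigma^2I_M),$$

and $N$ is sufficiently large in terms of $(\gamma,\delta)$. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $(\gamma,\delta)$.

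**Definition 1.** *A subspace is admissible if $\|z_S\|_1\le\gamma\|z_{S^c}\|_1$ for all its vectors $z$ and all sets $S$ with $|S|\le K$. The class $\mathcal A$ consists of the $M\times N$ matrices with $AA^{\mathrm T}=I$ and admissible null space.*

The penalties below have the same null space constant as the $\ell_1$ norm [2, Theorem 2]. Hence every $A\in\mathcal A$ satisfies the assumption of [1], with $\sigma_{\min}(A)=1$.

For any $u$, the vector $u-A^{\mathrm T}Au$ lies in the null space, and $\|A^{\mathrm T}Au\|_1\le\sqrt N\|Au\|_2$. Therefore

$$\|u_S\|_1\le\gamma\|u_{S^c}\|_1+\sqrt N\|Au\|_2\qquad(|S|\le K). \tag{4}$$

**Proposition 1** (Kashin [7]). *For each $\delta'\in(0,1)$ there is $c'>0$ such that, whenever $d\le(1-\delta')n$, some $d$-dimensional subspace of $\mathbb R^n$ satisfies $\|v\|_1\ge c'\sqrt n\|v\|_2$ for all its vectors.*

### 2.2. Weak Convexity

As in [1], a *penalty* is $J(x)=\sum_iF(x_i)$, where $F$ is even, not identically zero, and $F(0)=0$. On the positive half-line, $F$ is non-decreasing and $F(t)/t$ is non-increasing. In addition, $F(t)-\rho t^2$ is convex on $[0,\infty)$ for some $\rho\le0$, taken as large as possible.

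Put $\alpha=\lim_{t\downarrow0}F(t)/t$. The *non-convexity* is $\eta=-\rho/\alpha$. We call the penalty *concave* if $F$ is concave on $[0,\infty)$.

The symbol $f(t)$ denotes any generalized gradient of $F$ at $t$, with $f(0)=0$. For $t>0$ the definitions give

$$\alpha\max\{0,1-2\eta t\}\le f(t)\le\alpha,\qquad \alpha(t-\eta t^2)\le F(t)\le\alpha t. \tag{5}$$

Theorem 1 of [1] applies to (3) when

$$\eta\,\|x^*\|_2\le\frac{1-\gamma}{5+3\gamma}. \tag{6}$$

For its choice of $\lambda$, it bounds the error by a term proportional to $\kappa$ plus $C\sqrt N\|e\|_2$. The latter has order $\sigma N$ with high probability.

## 3. MAIN CONTRIBUTION

We first construct the sensing matrices. We then treat the method (3), the global minimizers of (2), and arbitrary estimators.

### 3.1. Sensing Matrices

**Lemma 1.** *Let $V\subset\mathbb R^{n'}$ be admissible, with $n'\le\delta N/2$. There is a block diagonal matrix $A=\operatorname{diag}(A_1,A_2)\in\mathcal A$ such that $A_1$ has null space $V$.*

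*Proof.* Let the rows of $A_1$ be an orthonormal basis of $V^\perp$. The remaining block has at least $\delta N/2$ rows and more columns than rows. Choose its null space by Proposition 1. On that space, $\|v_S\|_1\le\sqrt K\|v\|_2=o(1)\|v\|_1$, so it is admissible. Admissibility is preserved by direct sums on disjoint coordinates. □

Put $L=\lfloor\delta N/8\rfloor$, $B=4/\gamma$ and $\zeta=B/L$. For $2\le k\le K$, define

$$z=\big(1,\,1,\,\underbrace{1/k,\dots,1/k}_{k-2},\,\underbrace{\zeta,\dots,\zeta}_{L}\big). \tag{7}$$

Any $K$ entries sum to at most $3+K\zeta=3+o(1)$, and the others sum to at least $4/\gamma-o(1)$. Hence $\mathbb Rz$ is admissible.

Let $A^{(k)}$ be the matrix given by Lemma 1 for $V=\mathbb Rz$. We call the last $L$ coordinates in (7) the *tail*. All columns of the first block have squared norm $1-z_i^2/\|z\|_2^2\in[1/2,1]$, so the examples do not rely on small columns.

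### 3.2. Lower Bound for the Generalized Gradient Method

**Theorem 1.** *For $A=A^{(2)}$ there are a 2-sparse signal $x^*$ and an event of probability at least $0.99$ on which the following holds. Let the penalty be concave, or let it satisfy $\eta\le c/(\sigma\sqrt{\log N})$. Let $\lambda>0$ be arbitrary, and let*

$$0<\kappa\le c/\max\{\lambda,\ |\rho|,\ \alpha/\sigma\}.$$

*Then every iterate of (3) satisfies*

$$\|x(n)-x^*\|_2\ge\tfrac12\|x^*\|_2\ge c\,\sigma N.$$

*Proof.* See Section 4.1. □

For this signal, (6) forces $\eta=O(1/(\sigma N))$. Theorem 1 therefore covers every penalty certified in [1], and the noise term of [1] has the optimal order even for white noise.

Concave penalties may have arbitrarily large non-convexity. The event does not depend on $F$, $\lambda$, $\kappa$ or $n$, so these may be chosen with knowledge of both $x^*$ and $e$.

### 3.3. Non-convexity and the Error of Global Minimizers

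Define

$$E(\eta_0)=\min\Big\{\sigma N,\ \sqrt{\sigma NK/\eta_0}\Big\},\qquad E(0)=\sigma N.$$

**Theorem 2.** *Let $0\le\eta_0\le1/(16\sigma\sqrt{\log N})$.*

1) *For $A=A^{(K)}$ there are a $K$-sparse $x^*$ and an event of probability at least $0.99$ on which the following holds. For all penalties with $\eta\le\eta_0$ and all $\lambda>0$, every global minimizer of (2) satisfies*
$$\|\hat x-x^*\|_2\ge cE(\eta_0).$$

2) *There are a concave penalty with $\eta\le\eta_0$ and a parameter $\lambda$, both independent of $A$, $x^*$ and $e$, with the following property. For every $A\in\mathcal A$ and every $K$-sparse $x^*$, with probability $1-o(1)$, global minimizers of (2) exist and all satisfy*
$$\|\hat x-x^*\|_2\le CE(\eta_0)(\log N)^{1/4}.$$

*Proof.* See Sections 4.2 and 4.3. □

Non-convexity below $K/(\sigma N)$ thus brings no gain in order. Above that level, the error falls like $\eta_0^{-1/2}$, up to the logarithmic factor.

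The matrix of Theorem 1 also belongs to the class with $K=2$. On that instance, Theorem 2 supplies an objective whose global minimizers have error $O(\sigma\sqrt{N\log N})$. The small-step iterates (3) for the same objective all have error at least $c\sigma N$.

### 3.4. Arbitrary Estimators and Oracle Least Squares

Put $\Lambda=\log(1+N/K^2)$ if $K\le\sqrt N$, and $\Lambda=1/\log N$ otherwise.

**Theorem 3.**

1) *There is $A\in\mathcal A$ such that every estimator has, for some $K$-sparse $x^*$, error at least $c\sigma\sqrt{NK\Lambda}$ with probability at least $1/3$.*

2) *For every $A\in\mathcal A$ and every $K$-sparse $x^*$, least squares on the true support has mean squared error at most $\sigma^2N$. This order is attained on $A^{(2)}$.*

*Proof.* See Section 4.4. □

At the largest permitted $\eta_0$, Theorem 2 gives the error $C\sigma\sqrt{NK\log N}$. By Theorem 3, this is the exact minimax order when $K\le N^a$ for a fixed $a<1/2$. For all permitted $K$, it is optimal within a factor $O(\log N)$.

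### 3.5. Discussion

Related work on weakly convex recovery [2, 3, 4] gives upper bounds. To our knowledge, the white-noise error under only a null space constant and a smallest singular value has not been determined before.

The closest lower bounds are those of Zhang, Wainwright and Jordan [9]. They prove slow prediction rates for the worst local minimizer of separable penalties, and for a local descent scheme. Their penalties may differ between coordinates, which ours may not. Their bounds concern prediction error, are at most of order $\sigma\sqrt M$ in our normalization, and cover all global minimizers only for convex penalties. Our bounds concern estimation error, reach $\sigma N$ with orthonormal rows, and cover non-convex global minimizers with the correct power of $\eta_0$. Two-sparse examples that are hard for the Lasso appear in [10, 11], and lower bounds on the bias of convex penalties appear in [12].

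Several tools are borrowed. Section 4.2 eliminates $x$ to obtain a robust regression loss, as in [14]. Section 4.3 uses the minimax concave penalty [8] and a basic-inequality argument in the style of [13]. In Section 4.4, the first prior is the standard one for sparse linear functionals [15]. The second uses the Fourier matching idea from null distribution estimation [16, 17]. The new step there is to embed these problems in one coordinate of an admissible null space.

## 4. PROOF

Replace $x$, $y$, $F(t)$, $\lambda$ and $\kappa$ by $x/\sigma$, $y/\sigma$, $F(\sigma t)/(\alpha\sigma)$, $\lambda\sigma/\alpha$ and $\kappa\alpha/\sigma$. We may then assume $\sigma=\alpha=1$. Write $e=A\xi$ with $\xi\sim\mathsf N(0,I_N)$, and put

$$R=2\sqrt{\log N},\qquad \Delta=2/\sqrt L.$$

Both (2) and (3) split over the blocks of Lemma 1. In the lower bounds, we therefore work only on the first block.

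Sections 4.1 and 4.2 take place on the following event:

- $\|\xi\|_\infty\le R$, the entries of $\xi$ are distinct, and $|\xi_1-\xi_2|\ge1/100$.
- The fraction of tail entries $\xi_j$ in any half-line is within $\Delta$ of its Gaussian measure.

The Dvoretzky–Kiefer–Wolfowitz inequality [18] bounds the failure probability of the second condition by $2e^{-2L\Delta^2}$. The total failure probability is at most $2/N+0.006+2e^{-8}<0.01$.

On this event, an interval and its mirror image contain numbers of tail entries that differ by at most $4\Delta L$. Integrating this bound gives

$$\Big|\sum_{j\in\text{tail},\ |\xi_j|\le a}\xi_j\Big|\le4\Delta La\qquad(a\ge0). \tag{8}$$

### 4.1. Proof of Theorem 1

The idea is that noise makes the generalized gradients on the tail nearly cancel. What remains is too weak to push one of the two signal coordinates across zero.

Let $\varepsilon=1/(200B)$, $b=\varepsilon/\zeta$ and $x^*=(b,b,0,\dots,0)$. Then $b\ge cN$. Put $\mu=2\kappa\lambda$ and $\theta=1/(2\lambda)$, so that $\mu\theta=\kappa$.

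If the constant in the theorem is small enough, then $\kappa$, $2\mu$ and $4\kappa\eta$ are at most $\varepsilon$. For a non-concave penalty we also have $10\eta R\le\varepsilon$. Since $R=o(b)$, it suffices to prove

$$\|x(n)\|_\infty\le5R\quad\text{for all }n. \tag{9}$$

**Step 1: the form of the iteration.** Let $P=A^{\mathrm T}A=I-zz^{\mathrm T}/\|z\|_2^2$, where $\|z\|_2^2=2+B^2/L$. Then

$$\bar x:=A^{\mathrm T}y=x^*+\xi-t_0z,\qquad t_0=b+\frac{z^{\mathrm T}\xi-B\varepsilon}{\|z\|_2^2}=b+O(R).$$

On the tail, $\bar x_j=\xi_j-\varepsilon+O(R/L)$. Since $z^{\mathrm T}\bar x=0$, (8) gives $\bar x_1+\bar x_2=1/200+o(1)$. Also $\bar x_1-\bar x_2=\xi_1-\xi_2$. Hence $\bar x_1$ and $\bar x_2$ have opposite signs. By symmetry, assume

$$a_1:=\bar x_1>0,\qquad a_2:=-\bar x_2>0,\qquad a_1+a_2\le2R.$$

A superscript $+$ denotes the next iterate. With $v=\bar x-Px$, the method reads

$$x^+=x-\kappa f(x)+\mu v,\qquad v^+=(1-\mu)v+\kappa Pf(x).$$

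Define the averaged gradient by $g(0)=0$ and $g^+=(1-\mu)g+\mu f(x)$. Then $\|g\|_\infty\le1$ and

$$v(m)=(1-\mu)^m\bar x+\theta Pg(m). \tag{10}$$

Assume inductively that (9) holds up to time $n$. For $m\le n$, each tail coordinate obeys

$$x_j^+=(1-\mu)x_j+\kappa\big(r_j/\theta-f(x_j)\big),\qquad |r_j-\xi_j|\le2\varepsilon, \tag{11}$$

where $r_j=\bar x_j+\zeta z^{\mathrm T}x/\|z\|_2^2$.

If $x_j\ge0$, then $-\kappa-\mu|r_j|\le x_j^+\le(1-\mu)x_j+\mu|r_j|$. The case $x_j<0$ is symmetric. Thus $|x_j|\le2R$ on the tail up to time $n+1$.

**Step 2: cancellation on the tail.** We claim that

$$\Big|\sum_{j\in\text{tail}}g_j(m)\Big|\le14\varepsilon L\qquad(m\le n). \tag{12}$$

Split the tail into three groups.

*Small entries: $|\xi_j|+2\varepsilon\le(1-\varepsilon)\theta$.* If $0<x_j\le2\kappa$, then (5) gives $f(x_j)\ge1-\varepsilon\ge|r_j|/\theta$. Hence $x_j^+\in[-2\kappa,x_j]$. The negative case is symmetric, and $x_j=0$ gives $|x_j^+|\le\kappa$. So $|x_j|\le2\kappa$ throughout.

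By (11),

$$(g_j+x_j/\theta)^+=(1-\mu)(g_j+x_j/\theta)+\mu r_j/\theta.$$

Consequently,

$$\big|g_j(m)-(1-(1-\mu)^m)\xi_j/\theta\big|\le2\varepsilon/\theta+2\mu.$$

If the group is nonempty, then $\theta\ge2\varepsilon$, and its size is at most $(\theta+2\Delta)L\le2\theta L$. By (8), it contributes at most $(4\Delta+4\varepsilon+2\mu)L\le6\varepsilon L$ to (12).

*Borderline entries: $(1-\varepsilon)\theta-2\varepsilon<|\xi_j|\le\theta+2\varepsilon$.* The Gaussian density satisfies $\varphi\le0.4$ and $t\varphi(t)\le1/4$. This set therefore has Gaussian measure at most $4\varepsilon$, for every $\theta$. The group contributes at most $5\varepsilon L$.

*Large entries: $|\xi_j|>\theta+2\varepsilon$.* Here $|r_j|>\theta$. By (11), $x_j(m)$ has the sign of $\xi_j$ for all $1\le m\le n$, and $g_j\xi_j\ge0$.

Suppose first that $F$ is concave, so that $f$ is non-increasing on $(0,\infty)$. If $|\xi_{j'}|>|\xi_j|+4\varepsilon$, induction in (11) gives $|x_{j'}|\ge|x_j|$. Hence $|g_{j'}|\le|g_j|$.

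List the positive and the negative large entries separately, by increasing modulus, and put $d=\lceil2\varepsilon L\rceil$. The two lists differ in length by at most $4\Delta L\le d$.

If the $i$th entry of one list has modulus $a$, the other list has at most $i+(4\Delta+1.6\varepsilon)L<i+d$ entries of modulus at most $a+4\varepsilon$. Its $(i+d)$th entry, if present, therefore has no larger a value of $|g|$ than that $i$th entry. Matching in both directions shows that the two sums of $|g_j|$ differ by at most $d\le3\varepsilon L$.

If $F$ is not concave, (5) and the induction hypothesis give $1-\varepsilon\le|f(x_j(m))|\le1$ for $1\le m\le n$. At each time, all $|g_j|$ in this group are then within $\varepsilon$ of a common number in $[0,1]$. The group contributes at most $(\varepsilon+4\Delta)L\le3\varepsilon L$. This proves (12).

**Step 3: the two signal coordinates.** By (12), the quantity

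$$w:=\frac{(Pg)_1+(Pg)_2}{2}=(g_1+g_2)\Big(\frac12-\frac1{\|z\|_2^2}\Big)-\frac{\zeta\sum_{\text{tail}}g_j}{\|z\|_2^2}$$

satisfies $|w|\le1/10$ up to time $n$. Put $u_1=x_1$, $u_2=-x_2$ and

$$D=u_1+u_2-(1-(1-\mu)^m)(a_1+a_2).$$

The definition of $v$ gives $v_1-v_2=(1-\mu)^m(a_1+a_2)-D$. Equation (10) gives $v_1+v_2=(1-\mu)^m(a_1-a_2)+2\theta w$. Therefore

$$u_i^+=u_i-\kappa f(u_i)+\mu(1-\mu)^ma_i-\tfrac12\mu D\pm\kappa w, \tag{13}$$

with the plus sign for $i=1$ and the minus sign for $i=2$.

Suppose $\theta\ge10R$. While $|u_1|,|u_2|\le2\kappa$, the last three terms of (13) have total modulus at most $\mu(3R+2\kappa)+\kappa/10\le\kappa/2$. As for the small tail entries, the bounds $|u_i|\le2\kappa$ persist.

Suppose $\theta<10R$. Let $\tilde D$ be $D$ with each $u_i$ replaced by $\max\{u_i,\kappa\}$. We show that

$$u_1,u_2\ge-2\kappa,\qquad \tilde D\le\theta/5+8\kappa \tag{14}$$

is preserved by (13). It holds at time zero.

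Under (14), $\mu D/2\le\mu\tilde D/2\le\kappa/5$. So the last three terms of (13) sum to at least $-0.3\kappa$. If $u_i\ge0$, then $u_i^+\ge-1.3\kappa$. If $-2\kappa\le u_i<0$, then $-f(u_i)\ge1/2$ and $u_i^+\ge u_i$. This preserves the first part of (14), which in turn gives $\tilde D^+\le D^++6\kappa$.

If $D\ge\theta/5$, then $-\mu D/2\pm\kappa w\le0$. Since $u_i-\kappa f(u_i)\le\max\{u_i,\kappa\}$, we get

$$\max\{u_i^+,\kappa\}\le\max\{u_i,\kappa\}+\mu(1-\mu)^ma_i,$$

and so $\tilde D^+\le\tilde D$. If $D<\theta/5$, summing (13) gives $D^+\le(1-\mu)D+2\kappa\le\theta/5+2\kappa$. In both cases the second part of (14) is preserved.

Finally, (14) implies $|u_i|\le2R+\theta/5+8\kappa\le5R$. Thus (9) holds at time $n+1$. □

### 4.2. Proof of Theorem 2.1)

Take $k=K$ in (7). Let $S=\{1,\dots,K\}$, $b=\varepsilon E(\eta_0)$ and $x^*=bz_S$, where $\varepsilon>0$ is a small constant chosen below. Since $\eta_0\le1/(8R)$ and $K\le N/\log N$, we have

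$$b/(KR)\to\infty,\qquad b\ge\sqrt N,\qquad b\zeta\le1. \tag{15}$$

**Step 1: reduction to one variable.** Put

$$r(s)=\xi+x^*+(s-b)z,\qquad \psi(r)=\min_p\{F(p)+\lambda(r-p)^2\}.$$

Then $\|Ax-y\|_2^2=\min_s\|r(s)-x\|_2^2$. A global minimizer $\hat x$ therefore comes with a minimizer $\hat s$ of

$$\Phi(s)=\sum_i\psi(r_i(s)).$$

Each $\hat x_i$ attains the minimum defining $\psi(r_i(\hat s))$, so it lies between $0$ and $r_i(\hat s)$. Optimality in $s$ gives $z^{\mathrm T}(r(\hat s)-\hat x)=0$.

If $\hat s<b/2$, then $\hat x_1\le b/2+R$.

If $\hat s>2b$, then $r_i(\hat s)\ge-R$ for all $i$, and hence $r_i(\hat s)-\hat x_i\ge-R$. The orthogonality relation gives $r_1(\hat s)-\hat x_1\le R\|z\|_1$, so $\hat x_1\ge2b-O(R)$.

In both cases $|\hat x_1-b|\ge b/3$. It remains to show that $\Phi(s)>\Phi(0)$ for $s\in[b/2,2b]$.

**Step 2: the support.** Put $w=\min\{1,\lambda R\}$ and $m=\min\{b/(4K),1/\eta_0\}$. Then $m\ge8R$. By (5),

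$$\psi(m)\ge\min\{F(m/2),\lambda m^2/4\}\ge wm/4,$$

$$\psi(R)\le\min\{R,\lambda R^2\}=wR\le wm/8.$$

The function $\psi$ is even and non-decreasing on $[0,\infty)$. For $i\in S$ and $s\ge b/2$, we have $r_i(s)\ge m$ and $|r_i(0)|\le R$. Hence

$$\sum_{i\in S}\big[\psi(r_i(s))-\psi(r_i(0))\big]\ge Kwm/8. \tag{16}$$

**Step 3: the tail.** Let $p(r)$ be an odd selection of minimizers in the definition of $\psi$. Comparing the optimality inequalities at two points shows that $p$ is non-decreasing. The function $\psi$ is locally Lipschitz, with derivative $q(r)=2\lambda(r-p(r))$ almost everywhere.

We bound the total variation of $q$ on $[0,2R]$ in two ways. The formula for $q$ gives the bound $8\lambda R$.

For the second bound, note that $q$ is increasing and at most $1$ on the initial interval where $p=0$. Beyond that interval, $q(r)$ is a generalized gradient of $F$ at $p(r)$. So $q\in[0,1]$ there, and $q+2\eta p$ is non-decreasing by convexity of $F(t)+\eta t^2$. The variation is thus at most $3+8\eta R\le4$. Together, the two bounds show that it is at most $8w$.

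For almost every $t\in[-1,1]$,

$$\frac{d}{dt}\sum_{j\in\text{tail}}\psi(\xi_j+t)=\int_0^{2R}\big(\#\{j:\xi_j+t>a\}-\#\{j:\xi_j+t<-a\}\big)\,dq(a).$$

The integrand has modulus at most $L(|t|+2\Delta)$. For $s\in[0,2b]$, the tail shift $t=(s-b)\zeta$ lies in $[-b\zeta,b\zeta]$. By (15), the tail part of $\Phi$ therefore varies by at most

$$16wLb\zeta(b\zeta+2\Delta)\le Cwb^2/N,$$

where $C$ does not depend on $\varepsilon$.

Finally, $b^2/N\le\min\{\varepsilon b,\varepsilon^2K/\eta_0\}\le4\varepsilon Km$. For small $\varepsilon$, the variation of the tail part is less than the gain in (16). □

### 4.3. Proof of Theorem 2.2)

Write $u=\hat x-x^*$.

**Case $K/\eta_0>N$.** Take the $\ell_1$ penalty and $\lambda=1$. With $S$ the support of $x^*$, optimality and (4) give

$$\|Au\|_2^2-2\|e\|_2\|Au\|_2\le\|u_S\|_1-\|u_{S^c}\|_1\le\sqrt N\|Au\|_2-(1-\gamma)\|u_{S^c}\|_1.$$

With probability $1-o(1)$ we have $\|e\|_2\le2\sqrt N$. Then $\|Au\|_2\le5\sqrt N$ and $\|u\|_1\le CN$.

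**Case $K/\eta_0\le N$.** Put $\tau=1/(2\eta_0)\ge4R$. Take $F(t)=|t|-t^2/(2\tau)$ for $|t|\le\tau$, and $F(t)=\tau/2$ otherwise. Set

$$\ell=2R,\qquad \nu=(1-\gamma)/4,\qquad \lambda=\nu/(12\ell).$$

The objective is bounded below and quadratic on each of finitely many polyhedra. It attains its minimum by the Frank–Wolfe theorem.

Let $\Pi_T$ be the projection onto the span of the columns indexed by $T$. We use the bound $\Pr(\chi_d^2>t)\le2^{d/2}e^{-t/4}$ and a union bound. With probability $1-o(1)$, they give $\|\Pi_Te\|_2\le\ell\sqrt{|T|}$ for all $T$. In particular, $\|A^{\mathrm T}e\|_\infty\le\ell$.

Let $T=\{i:|u_i|>\tau\}$ and $\phi=2J(u)$. Then $\tau|T|+\|u_{T^c}\|_1\le\phi$ and $\|Au_{T^c}\|_2\le\sqrt{\tau\phi}$. Hence

$$e^{\mathrm T}Au\le\ell\sqrt{\phi/\tau}\,\big(\|Au\|_2+\sqrt{\tau\phi}\big)+\ell\phi\le\tfrac14\|Au\|_2^2+3\ell\phi.$$

Optimality and subadditivity of $J$ give

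$$\lambda\|Au\|_2^2-2\lambda e^{\mathrm T}Au\le2J(x^*)-J(u)\le K\tau-\phi/2.$$

Combining these inequalities yields $\lambda\|Au\|_2^2+(1-\nu)\phi\le2K\tau$. Thus

$$|T|\le\frac{2K}{1-\nu},\qquad\|u_{T^c}\|_1\le3K\tau,\qquad\|Au\|_2^2\le CK\tau R.$$

Now let $S$ index the $K$ entries of $u$ of largest modulus. By (4),

$$\|u_T\|_1\le\frac2{1-\nu}\|u_S\|_1\le\frac{2\gamma}{(1-\nu)(1+\gamma)}\|u\|_1+C\sqrt N\|Au\|_2.$$

The coefficient of $\|u\|_1$ is a constant less than one. Since $K\tau\le N$,

$$\|u\|_2\le\|u\|_1\le C\big(K\tau+\sqrt{NK\tau R}\big)\le CE(\eta_0)(\log N)^{1/4}.\qquad\square$$

### 4.4. Proof of Theorem 3

**The matrix.** By Proposition 1, there is a linear isometry $Q:\mathbb R^L\to\mathbb R^{2L}$ with $\|Qu\|_1\ge c\sqrt L\|u\|_2$. For $u\in\mathbb R^L$, let $\bar u$ be its mean and $u^\circ=u-\bar u\mathbf 1$.

Put $\beta=\gamma/4$ and $\omega=C_0\sqrt{K/L}$, which is at most $1$ for large $N$. Define

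$$V=\{(\beta L\bar u,\ u,\ \omega Qu^\circ):u\in\mathbb R^L\}\subset\mathbb R^{3L+1}.$$

For $z\in V$ and $|S|\le K$,

$$\|z_S\|_1\le(\beta+K/L)L|\bar u|+2\sqrt K\|u^\circ\|_2,$$

$$\|z\|_1\ge L|\bar u|+cC_0\sqrt K\|u^\circ\|_2.$$

For a large constant $C_0$, this gives $\|z_S\|_1\le(\gamma/2)\|z\|_1$. So $V$ is admissible. Let $A$ be the matrix given by Lemma 1.

**Reduction to testing.** The signal $x(u)=(\beta L\bar u,u,0)$ is $K$-sparse when $\|u\|_0\le K-1$. Its measurements are

$$y=A\big(\xi-(0,0,\omega Qu^\circ)\big).$$

Let $W\sim\mathsf N(\omega u,I_L)$. The vector inside the parentheses is distributed as $-(0,0,QW^\circ)$ plus independent noise whose law does not depend on $u$. Thus $y$ can be simulated from $W^\circ$.

We construct two priors on $u$ with the following properties:

- The two laws of $W^\circ$ have total variation distance at most $0.27$.
- With probability $1-o(1)$, $\|u\|_0\le K-1$ and $\omega\sum_j u_j$ lies in a half-line assigned to the prior. The two half-lines are a distance $\Gamma\ge cK\sqrt\Lambda$ apart.

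Any test between these priors errs with probability at least $0.365$ under one of them. Thresholding $\hat x_1$ is such a test. Hence, for some $K$-sparse signal and with probability at least $1/3$,

$$|\hat x_1-x_1^*|\ge\beta\Gamma/(2\omega)\ge c\sqrt{NK\Lambda}.$$

**Priors for $K\le\sqrt N$.** Put $k=K-1$ and $a^2=\log(1+L/(4k^2))$. Compare $u=0$ with $\omega u=a\mathbf 1_U$, where $U$ is a uniformly random $k$-subset.

Let $U'$ be an independent copy of $U$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable. So the $\chi^2$ divergence between the laws of $W$ satisfies

$$1+\chi^2=\mathbb E\,e^{a^2|U\cap U'|}\le\Big(1+\frac kL(e^{a^2}-1)\Big)^k\le e^{1/4}.$$

The total variation distance is at most $\frac12\sqrt{e^{1/4}-1}<0.27$, and we may take $\Gamma=ka$.

**Priors for $K>\sqrt N$.** Fix an even real Schwartz function $v$ whose Fourier transform equals $1$ on $[-1,1]$. Put

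$$\Omega=\sqrt{8\log N},\qquad v_\Omega(t)=\Omega v(\Omega t),\qquad a=\frac{c_1K}{L\Omega},$$

$$h(t)=v_\Omega(t-a)-v_\Omega(t+a).$$

The function $h$ is odd, and $\int th(t)\,dt=2a$. Write $h(t)=-\int_{-a}^av_\Omega'(t+s)\,ds$. For a small constant $c_1$, this gives

$$\|h\|_1\le2a\Omega\|v'\|_1\le\frac K{2L},\qquad\int t^2|h(t)|\,dt\le Ca/\Omega.$$

Let $h_\pm$ be the positive and negative parts of $h$, and let $m=\|h\|_1/2$. With $\delta_t$ the point mass at $t$, define the probability measures

$$\pi_1=\frac{\delta_a+h_-}{1+m},\qquad\pi_0=\frac{\delta_{-a}+h_+}{1+m}.$$

Both have mean zero and variance at most $Ca/\Omega$. Moreover,

$$(1+m)(\pi_1-\pi_0)*\varphi=(\delta_a-\delta_{-a})*H,\qquad H=\varphi-v_\Omega*\varphi.$$

The transform $\hat H(s)=e^{-s^2/2}(1-\hat v(s/\Omega))$ vanishes on $[-\Omega,\Omega]$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|H\|_1\le C(\|\hat H\|_2+\|\hat H'\|_2)\le Ce^{-\Omega^2/4}=CN^{-2}.$$

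For the first prior, take $\omega u_j=X_j-a$ with independent $X_j\sim\pi_1$. For the second, take $\omega u_j=X_j+a$ with independent $X_j\sim\pi_0$. Centering removes the constants $\mp a$. Hence the laws of $W^\circ$ are within $CL/N^2=o(1)$ in total variation.

Under either prior, $\|u\|_0$ is binomial with mean at most $K/4$. It is therefore at most $K-1$ with probability $1-o(1)$.

The sum $\omega\sum_ju_j$ has mean $\mp La$ and variance at most $CLa/\Omega=O((La)^2/K)$. By Chebyshev's inequality, we may take $\Gamma=La=c_1K/\Omega$. This proves part 1).

**Oracle least squares.** Let $S$ be the true support. By (4), $\|u\|_1\le\sqrt N\|A_Su\|_2$. So $A_S$ is injective, and $\|A_S^\dagger w\|_1\le\sqrt N\|w\|_2$ for all $w$.

By duality, $\|(A_S^\dagger)^{\mathrm T}s\|_2^2\le N$ for every sign vector $s$. Averaging over $s$ gives

$$\mathbb E\|A_S^\dagger e\|_2^2=\|A_S^\dagger\|_F^2\le N.$$

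For $A^{(2)}$ and $S=\{1,2\}$, we have $\|Az_S\|_2=\|Az_{S^c}\|_2\le B/\sqrt L$. Hence $\|A_S^\dagger\|_F^2\ge2L/B^2\ge cN$. □

## 5. CONCLUSION

For matrices with orthonormal rows and a fixed undersampling ratio, the noise bound of Chen and Gu has the optimal order for their method with zero initialization and small steps. This holds for white noise and for any tuning of a concave penalty in their class. Global minimizers do benefit from non-convexity, and they reach the minimax order when $K\le N^a$ with $a<1/2$. The logarithmic gaps in Theorems 2 and 3, the regime $M=o(N)$, and the attainability of the minimax order in polynomial time are not settled here.
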